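# Certifying $k$-Means Optimality without Cluster Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a basic question about clustering: *can an efficient algorithm prove that a $k$-means solution is optimal when the clusters overlap?* The standard certificates come from convex relaxations, whose published tightness guarantees on mixture models require clusters that can be recovered without error. For every constant $k$, we determine which mixtures of spherical Gaussians admit fully polynomial certificates.

Call a mixture *stable* if its $k$-means cost grows quadratically as the centers leave the span of the means. For stable mixtures we certify optimality up to an additive $\epsilon$ with $\mathrm{poly}(d,1/\epsilon)$ samples and time. The algorithm never certifies a false claim, on any dataset. If the population optimum is unique and nondegenerate, the error on $n$ points is $\mathrm{poly}(d,\log n)/n^2$, and all but $\mathrm{poly}(d,\log n)$ labels are certified to agree with the exact optimum. This covers two equally weighted unit-variance Gaussians at any fixed positive distance. Our method adapts the slice-by-slice moment tests that Goel, Klivans, Stavropoulos and Vasilyan introduced for halfspaces with Massart noise.

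We also prove a converse: no unstable mixture has a statistical query certifier of complexity $f(\epsilon)\cdot d^{O(1)}$, for any function $f$.

## 1 Introduction

The $k$-means problem asks for $k$ centers that minimize the average squared distance from a data point to its nearest center. It is NP-hard already for $k=2$ [ADHP09]. Heuristics often return good solutions, but they cannot tell the user that nothing better exists. A long line of work therefore looks for algorithms that, on typical data, also return a proof of optimality [ABC+15, IMPV17, LLL+20, CY21, DKW24].

These works construct a dual solution that certifies the partition planted by the model. Awasthi et al. [ABC+15] observed that this strategy breaks down for overlapping balls and for Gaussian mixtures, where there is no ground truth to recover, and they singled out that regime as an important open problem.

Consider two standard Gaussians in $\mathbb R^d$ whose means are at distance $1$. About 31% of the points are closer to the wrong mean. The optimal cost is about $d$, and using two centers instead of one saves only about $0.8$. The best polynomial-time guarantee we know of for this instance [CMVX22] certifies a ratio of $1-O(1/d)$. That is a constant additive error, as large as the entire benefit of clustering.

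We show that the error can be made $\mathrm{poly}(d,\log n)/n^2$ on this instance, and we characterize the spherical Gaussian mixtures that admit fully polynomial certificates. The starting point is an idea from supervised learning. To certify that a halfspace is optimal, Goel, Klivans, Stavropoulos and Vasilyan [GKSV25] cut space into slices parallel to it and test moments of constant degree in each slice. The resulting error against a competitor is a small *fraction* of the competitor's disadvantage. We do the same along the boundaries of a Voronoi diagram.

### 1.1 Our Results

A *configuration* is a tuple $C=(c_1,\dots,c_k)$ of points of $\mathbb R^d$, where $k\ge2$. For a distribution $P$, let
$$F_P(C)=\mathbb E_{x\sim P}\min_j|x-c_j|^2,\qquad \mathsf{opt}(P)=\inf_CF_P(C),\qquad \mathsf{exc}_P(C)=F_P(C)-\mathsf{opt}(P).$$
We identify a dataset $S$ of $n$ points with the uniform distribution on it. We write $\|C\|^2=\sum_j|c_j|^2$, and $\mathrm{dist}(C,C')$ is the minimum of $\|C-C'\|$ over all orderings of the centers.

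**Data Model.** Our model contains spherical Gaussian mixtures and rescaled stochastic ball models. It has no separation requirement, and the number of components need not be $k$.

**Definition 1.1 (Spherical Mixture).** Let $B\ge1$ be an integer. A *$B$-spherical mixture* $Q$ is the law of $\mu_a+\xi_a$, where the index $a$ is drawn with probability $w_a\ge1/B$ and $|\mu_a|\le B$. Each $\xi_a$ is either $\mathcal N(0,\sigma_a^2I)$ with $0<\sigma_a\le B$, or rotation invariant with $|\xi_a|\le B\sqrt d$.

**Definition 1.2 (Stability and Nondegeneracy).** Let $\kappa\in(0,1]$. Let $V$ be the span of the means, and let $C_V$ be the projection of $C$ on $V$.

1. $Q$ is *$\kappa$-stable* if $\mathsf{exc}_Q(C)\ge\kappa\min\{\|C-C_V\|^2,1\}$ for all $C$.
2. $Q$ is *$\kappa$-nondegenerate* if it has a minimizer $C^*$ such that $\mathsf{exc}_Q(C)\ge\kappa\min\{\mathrm{dist}(C,C^*)^2,1\}$ for all $C$, and $F_Q(C)-\kappa\|C\|^2$ is convex on the ball $\|C-C^*\|\le\kappa$.

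Nondegeneracy is a quantitative form of the hypotheses of Pollard's central limit theorem [Pol82], namely a unique minimizer with a positive definite Hessian. It implies stability, which also allows many minimizers and flat directions inside $V$.

For a fixed Gaussian mixture, rotational symmetry reduces both conditions to dimension $\dim V+2k$, so $\kappa$ does not depend on $d$. Appendix D shows that $\frac12\mathcal N(\mu,I)+\frac12\mathcal N(-\mu,I)$ is nondegenerate for $k=2$ and *every* $\mu\neq0$, and gives examples for all $k$. A single Gaussian is unstable.

**Certification Setting.** We use the following analogue of testable learning [RV23, GKSV25].

**Definition 1.3 (Certifier).** A certifier for a class of distributions receives $S$ and $\epsilon\in(0,1)$. It outputs either $\mathsf{Reject}$ or $(\mathsf{Accept},\widehat C)$, subject to two conditions.

1. (Soundness) For every $S$, acceptance implies $F_S(\widehat C)\le\mathsf{opt}(S)+\epsilon$.
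2. (Completeness) If $S$ is a large enough i.i.d. sample from a member of the class, it accepts with probability at least $1-1/n$.

| Distance $\Delta$ between the means | Certified additive error | Complexity |
|---|---|---|
| any (arbitrary data) | $0$ | $n^{O(d)}$ [IKI94] |
| $\Delta^2\gtrsim\log n$ | $0$ | polynomial [CY21] |
| any | $O(1)$ | polynomial [CMVX22] |
| any constant $\Delta>0$ | $\mathrm{poly}(d,\log n)/n^2$ | polynomial **[Theorem 2.1]** |
| small constant $\Delta$ | $\Delta^2$ | $d^{\Omega(1/\Delta^2)}$ for SQ algorithms **[Theorem 3.4]** |

*Table 1: Certifying 2-means on two unit-variance Gaussians, when $n$ is at least a large polynomial in $d$.*

**Upper Bounds.** Let $k,B,\kappa$ be constants. Theorem 2.3 gives a polynomial-time certifier for stable mixtures that needs $\mathrm{poly}(d/\epsilon)$ samples. On nondegenerate mixtures the same algorithm reaches error $\mathrm{poly}(d,\log n)/n^2$ and determines all but $\mathrm{poly}(d,\log n)$ labels of the exact optimum (Theorem 2.1).

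Settling those last labels takes us time $d^{O(d)}\mathrm{poly}(n)$, so we do not obtain an exact polynomial-time algorithm. We also make no claim about the integrality of the standard relaxations. The degrees of our polynomials depend on $k,B,\kappa$ and are large.

**Lower Bounds.** For Gaussian mixtures, stability is necessary in the statistical query (SQ) model. For every unstable mixture and every $t$, there is a constant accuracy that requires complexity $d^{\Omega(t)}$ (Theorem 3.3). Theorem 3.4 shows that the degree of the polynomial must grow as $\kappa\to0$.

### 1.2 Our Techniques

**Slicing and relative error.** Suppose we move the centers a distance $\delta$ from a fixed point of Lloyd's algorithm. We pay $\Theta(\delta^2)$ for leaving the centroids, and we gain from the points that switch clusters. When the clusters overlap, the gain is also $\Theta(\delta^2)$. A certificate must therefore get the constant in the gain nearly right, but it may err by a small multiple of $\delta^2$. This is the situation of [GKSV25], with $\delta^2$ in place of the angle between two halfspaces. On each slice, the gain is a Lipschitz function of $k$ unknown linear forms, and we sandwich it between polynomials of constant degree.

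**Testing symmetry.** The testers of [GKSV25] compare each slice with a known Gaussian. We compare each slice with its own rotations about a subspace of constant dimension. This certifies that every competitor can be rotated into a fixed low-dimensional space at almost no change in cost. There we search exhaustively. Our slices widen geometrically away from the Voronoi boundaries, so there are few of them, and we can reach scale $\delta\approx\mathrm{poly}(d)/n$.

**Piecewise polynomials as the obstruction.** Piecewise polynomials of fixed degree cannot approximate the gain to within $o(\delta^2)$. By duality, an SQ algorithm cannot rule out a hidden gain of order $\delta^2$. This defeats certification whenever quadratic growth fails.

### 1.3 Related Work

**Certificates for $k$-means.** The Peng–Wei relaxation [PW07] is tight for sufficiently separated balls [ABC+15, IMPV17, LLL+20], and for Gaussians above the exact recovery threshold [CY21]. Linear relaxations are analyzed in [DKW24]. Fei and Chen [FC18] bound the distance from the semidefinite solution to the planted partition. For overlapping Gaussians, approximation certificates appear in [MV17, CMVX22]. Meilă [Mei18] certifies a posteriori that all good clusterings are close to a given one.

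The general notion of a probably certifiably correct algorithm is due to Bandeira [Ban16]. Certifying most labels and then solving for the rest is familiar from graph bisection [Coj06].

**Worst-case algorithms.** Exact $k$-means takes time $n^{O(kd)}$ [IKI94]. Approximation schemes for constant $k$ [KSS04] are exponential in the inverse relative error; see [KM26] for conditional lower bounds. Since $\mathsf{opt}=\Theta(d)$ for a fixed Gaussian mixture, their guarantees require exponential time even for constant additive error.

**Testable learning and SQ bounds.** Sandwiching polynomials were brought to testable learning in [GKK23]. The piecewise version is from [GKSV25]. It was extended to biased halfspaces in [DIKL26], which also proves an SQ bound analogous to Theorem 3.4. We borrow the smoothing kernel of [DKN10] and the spectral projection of [VW04]. Our lower bounds combine the hidden-direction method of [DKS17] with the $L_1$ duality of [DKPZ21].

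## 2 Polynomial-Time Certifiers

We begin with nondegenerate mixtures and the *Rotation Tester* that handles them. We then apply the same tester to all stable mixtures.

**Notation.** Constants, including those in $O(\cdot)$, may depend on $k,B,\kappa$. We count real arithmetic operations. We assume $d\ge4(B+k)$, since otherwise [IKI94] solves the problem exactly in polynomial time.

For a subspace $W$, write $x=x_W+x_\perp$. Let $\mathcal O(W)$ be the group of orthogonal maps that fix $W$ pointwise. Maps and projections act on a configuration center by center. For a constant $K$ chosen later, $\mathcal C$ is the set of configurations whose centers have norm at most $K$, and $\mathcal C(W)$ is the subset with centers in $W$. Finally, $Z_r$ is a standard Gaussian in $\mathbb R^r$.

### 2.1 Warm-up: Nondegenerate Mixtures

**Theorem 2.1 (Warm-up: Nondegenerate Mixtures).** There are constants $c_1,c$ and a deterministic $\mathrm{poly}(n,d)$-time certifier for $\kappa$-nondegenerate $B$-spherical mixtures that is complete whenever $n\ge d^c$ and $\epsilon\ge\epsilon_n:=(d\log n)^{2c_1}/n^2$.

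On accepting any dataset, it also outputs a set $T\subseteq S$ outside which every optimal clustering agrees with that of $\widehat C$, up to renaming the clusters. For $\epsilon=\epsilon_n$, completeness includes the bound $|T|\le(d\log n)^c$. An exact optimum can then be computed in time $d^{O(d)}\mathrm{poly}(n)$.

**Relating a competitor to a base configuration.** Fix a *base* $C_0=(c_1,\dots,c_k)$. Let $j=j(x)$ be the smallest index of a center nearest to $x$. Define the *margins*
$$\gamma_l(x)=|x-c_l|^2-|x-c_j|^2,\qquad\gamma(x)=\min_{l\ne j}\gamma_l(x).$$
Let $p_i=\Pr_P[j(x)=i]$, and let $g=g_P(C_0)$ have entries $g_i=\mathbb E_P[(x-c_i)\mathbf 1\{j(x)=i\}]$. Expanding the squares gives, for every $U=(u_1,\dots,u_k)$,
$$F_P(C_0+U)=F_P(C_0)+\sum_ip_i|u_i|^2-2\langle g,U\rangle-\mathbb E_PG_U.\tag{2.1}$$
Here $G_U(x)=\max_l\,(a_l(x)-\gamma_l(x))\ge0$ is the gain from reassigning $x$, with
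$$a_l(x)=2(u_l-u_j)\cdot x+b_l,\qquad b_l=|c_j+u_j|^2-|c_j|^2-|c_l+u_l|^2+|c_l|^2.$$
If $C_0$ and $C_0+U$ are in $\mathcal C$, then
$$|b_l|\le4K\|U\|,\qquad|a_l(x)|\le4\|U\|(|x|+K).\tag{2.2}$$
Taking $U=g$ in (2.1) shows that $\|g\|^2\le\mathsf{exc}_P(C_0)$. Substituting this back gives
$$\mathsf{exc}_P(C_0+U)+\mathbb E_PG_U\le\Big(\|U\|+\sqrt{\mathsf{exc}_P(C_0)}\Big)^2.\tag{2.3}$$

**Designing the rotation tester.** Suppose the base lies in $W$, and replace $U$ by $OU$ with $O\in\mathcal O(W)$. If $g_\perp$ is small, only the gain in (2.1) can change appreciably. The tester checks that it does not.

The tester has a radius $\omega>0$ and a small constant $\eta$. Two points of $S$ are in the same *cell* if all of the following hold.

- They have the same index $j(x)$.
- Their projections $x_W$ lie in the same cube of a fixed grid in $W$ whose cubes have diameter $\eta$.
- For each $l$, their margins $\gamma_l$ lie in the same one of the intervals $[0,\eta\omega)$ and $[(1+\eta)^i\eta\omega,(1+\eta)^{i+1}\eta\omega)$, $i\ge0$.

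Put $y=x_\perp/(2B)$ and $D=\dim W^\perp$, and let $O$ be uniform on $\mathcal O(W)$. Given constants $t,\zeta$, a cell $A$ is *good* if
$$\big\|\mathbb E_A\,y^{\otimes i}-\mathbb E_A\mathbb E_O(Oy)^{\otimes i}\big\|_F\le\zeta\quad(1\le i\le t),\qquad\mathbb E_A|y|^q\le\mathbb E|Z_D|^q\quad(q=4,t).\tag{2.4}$$
This can be checked efficiently, because $\mathbb E_O(Oy)^{\otimes i}$ is $|y|^i$ times a moment tensor of the sphere. We measure the mass near the Voronoi boundaries by
$$\nu_P(w)=\mathbb E_P[L\cdot\mathbf 1\{\gamma\le wL\}],\qquad\text{where }L(x)=1+|x_W|.$$

> **Algorithm 1: Rotation tester**
>
> **Input:** $S$, a subspace $W$ of dimension at most $B+k$, a base $C_0\in\mathcal C(W)$, and $\omega>0$.
>
> Accept if and only if all of the following hold.
> 1. $\|g_S(C_0)_\perp\|\le\eta\omega$.
> 2. $\mathbb E_SL^4\le M$, and $\nu_S(w)\le M(w+\omega)$ for all $w\ge0$. (It suffices to check the $n$ jumps of $\nu_S$.)
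> 3. $\mathbb E_S[(1+|x|)^4\,\mathbf 1\{x\text{ is not in a good cell}\}]\le\eta\min\{\omega,1\}$.

**Theorem 2.2 (Rotation tester, see Appendix B).** There is $M_1=M_1(k,B)$ such that, for all constants $M\ge M_1$, $K\ge1$ and $\lambda\in(0,1)$, there are constants $\eta,t,\zeta$ for which Algorithm 1 runs in time $\mathrm{poly}(n,d)$ and has the following properties.

1. (Soundness) Suppose it accepts. Then for all $C\in\mathcal C$ with $\|C-C_0\|\le\omega$ and all $O\in\mathcal O(W)$,
$$|F_S(C)-F_S(OC)|\le\lambda\omega^2.$$
Also, $\mathbb E_S(v\cdot x)^4\le M':=8M+512B^4+1$ for every unit vector $v$.
2. (Completeness) Let $c_1$, and then $c$, be large enough. Let $S$ consist of $n\ge d^c$ samples from a $B$-spherical mixture $Q$. With probability at least $1-1/n$, the tester accepts every input $(W,C_0,\omega)$ such that:
   - $\omega\ge(d\log n)^{c_1}/n$;
   - every mean is within $n^{-1/5}$ of $W$;
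   - test 1 holds;
   - $\nu_Q(w)\le\frac M3(w+\omega)$ for all $w\ge0$.

**How the tester is applied.** Let $\widehat C$ be an approximate fixed point of Lloyd's algorithm near $C^*$. Let $W$ be spanned by $\widehat C$ and the top principal directions, and let $W'$ extend $W$ by $k$ dimensions. Every competitor has a rotation that lies in $W'$ and is equally far from $\widehat C$. Inside $W'$, we check on a net that competitors at distance $\delta$ cost $\Omega(\delta^2)$ more than $\widehat C$. For a small constant $\lambda$, the tester with base $\widehat C$ transfers this conclusion to $\mathbb R^d$.

### 2.2 Stable Mixtures

**Theorem 2.3 (Main Result).** There are a constant $c$ and a deterministic $\mathrm{poly}(n,d)$-time certifier for $\kappa$-stable $B$-spherical mixtures that is complete whenever $n\ge(d/\epsilon)^c$.

A competitor $C$ may now be far from $\widehat C$ and still nearly optimal, so an error of $\lambda\,\mathrm{dist}(C,\widehat C)^2$ is too large. We instead use the projection $C_W$ as the base. Stability bounds $\|C-C_W\|^2$ by a multiple of the excess cost of $C$. Inequality (2.3) supplies the margin condition: a nearly optimal base cannot have much mass near its boundaries, because a small move would then gain too much.

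**Overall algorithm.** One algorithm proves both theorems. Lemma C.1 provides constants $K_0,M_0$. We then set, in this order,
$$M=\max\{M_1,3M_0\},\quad K=K_0+2+\sqrt{2kM'/\kappa},\quad\Lambda=6K\sqrt{k/\kappa},\quad\lambda=1/(2\Lambda^2).$$

> **Algorithm 2: Certifier**
>
> **Input:** $S$ and $\epsilon$. Put $\tau=\sqrt{\min\{\epsilon,\kappa/16\}}$. Reject if $\tau<1/n$, if $n<K$, or if some point has norm above $n$.
>
> 1. Let $W_0$ be spanned by the top $B$ eigenvectors of $\mathbb E_S[xx^\top]$, and extend it by $k$ dimensions to $W_1$. Take the cheapest configuration in an $n^{-5}$-net of $\mathcal C(W_1)$.
> 2. Run Lloyd's algorithm from it until $\|g_S\|\le1/n$. Call the result $\widehat C$, and reject if $\widehat C\notin\mathcal C$.
> 3. Let $W=\mathrm{span}(W_0,\widehat C)$, and extend it by $k$ dimensions to $W'$. Let $\mathcal G$ be an $n^{-5}$-net of $\mathcal C(W')$.
> 4. For each $C\in\mathcal G$, put $e(C)=F_S(C)-F_S(\widehat C)+\tau^2$ and do the following.
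>    - (a) Reject if $e(C)<\tau^2/2$. Reject if $e(C)<\kappa/4$ and $C$ has a center of norm at least $K-1$.
>    - (b) Put $\omega=\Lambda\sqrt{e(C)}$. Try as the base $C_0$ both $C_W$ and every ordering of $\widehat C$. Reject unless, for one of them, $\|C-C_0\|\le\omega$ and Algorithm 1 accepts $(S,W,C_0,\omega)$.
> 5. Let $r^*=\tau+\max\{\mathrm{dist}(C,\widehat C):C\in\mathcal G,\ e(C)\le3\tau^2\}$. With margins taken at $\widehat C$, let $T=\{x\in S:\gamma(x)\le4r^*(|x|+K)\}$. Output $(\mathsf{Accept},\widehat C)$ and $T$.

The full analysis is in Appendix C.

## 3 Lower Bounds in the Unstable Regime

**Notation.** In this section $Q$ is a fixed mixture of spherical Gaussians whose means span $V=\mathbb R^m$. We regard it as a distribution on $\mathbb R^d$ for every $d\ge m+k$. Let $N_1$ be its first component, and let $\ell_C(x)=\min_j(|c_j|^2-2c_j\cdot x)$. Points of $\mathbb R^{m+k}$ are written $(z,y)$, and $\perp$ refers to $V$.

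**Definition 3.1 (SQ Certifier).** An SQ algorithm with tolerance $\tau$ accesses a distribution $P$ by submitting functions $q:\mathbb R^d\to[-1,1]$ and receiving values within $\tau$ of $\mathbb E_Pq$. It is an *$\epsilon$-certifier for $Q$* if it outputs a number with the following two properties, each with probability at least $0.9$. For every $P$ with finite second moments, the number is at most $\mathsf{opt}(P)$. For $P=Q$, it is at least $\mathsf{opt}(Q)-\epsilon$.

Let $\mathcal P_t$ be the space of polynomials of degree at most $t$ in $y$ whose coefficients are bounded measurable functions of $z$. For a configuration $C$ in $\mathbb R^{m+k}$, define
$$\rho_t(C)=w_1\inf_{p\in\mathcal P_t}\mathbb E_{N_1}|\ell_C-p|.$$

**Lemma 3.2.** Let $t\ge2$ and $0<\epsilon<\rho_t(C)-\mathsf{exc}_Q(C)$. For large $d$, every $\epsilon$-certifier for $Q$ has tolerance below $2d^{-t/8}$ or makes $2^{\Omega(\sqrt d)}$ queries.

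*Proof.* By the Hahn–Banach theorem, there is a function $h$ with $|h|\le1$ that is orthogonal to $\mathcal P_t$ under $N_1$ and satisfies $w_1\mathbb E_{N_1}[h\ell_C]=-\rho_t(C)$.

For a $k\times(d-m)$ matrix $H$ with orthonormal rows, put $h_H(x)=h(x_V,Hx_\perp)$ and $P_H=Q+w_1h_HN_1$. This is a probability measure with the same value of $\mathbb E|x|^2$ as $Q$. Embedding $C$ along $H$ shows that
$$\mathsf{opt}(P_H)\le\mathsf{opt}(Q)+\mathsf{exc}_Q(C)-\rho_t(C)<\mathsf{opt}(Q)-\epsilon.$$

A random choice gives $N=2^{\Omega(\sqrt d)}$ matrices with $\|H'H^\top\|_{\rm op}\le d^{-1/4}$ for all distinct pairs. For almost every $z$, the Hermite expansion of $h(z,\cdot)$ has no terms of degree at most $t$. The degree-$i$ parts of $h_H$ and $h_{H'}$ are paired through $(H'H^\top)^{\otimes i}$. Hence $|\mathbb E_{N_1}h_Hh_{H'}|\le d^{-t/4}$.

Let $\tau\ge2d^{-t/8}$. Suppose a query $q$ has $|\mathbb E_{P_H}q-\mathbb E_Qq|>\tau$ for $J$ of the matrices. Summing over them with suitable signs gives
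$$J\tau\le\Big\|\sum\pm h_H\Big\|_{L_2(N_1)}\le\sqrt{J+J^2\tau^2/4},$$
so $J\le2/\tau^2$.

Now answer every query by $\mathbb E_Qq$ whenever this is valid. If there are at most $N\tau^2/20$ queries, the run on a uniformly random $P_H$ equals the run on $Q$ with probability at least $0.9$. So for some $H$, the output exceeds $\mathsf{opt}(P_H)$ with probability at least $0.8$, a contradiction. ∎

### 3.1 Unstable Mixtures

**Theorem 3.3 (Stability Is Necessary).** Suppose $Q$ is not $\kappa$-stable for any $\kappa>0$. For every $t\ge2$ there is $\epsilon>0$, independent of $d$, for which the conclusion of Lemma 3.2 holds.

*Proof.* It suffices to find $C$ with $\rho_t(C)>\mathsf{exc}_Q(C)$. By instability, there are configurations $C^i$ in $\mathbb R^{m+k}$ with $\delta_i=\|C^i_\perp\|>0$ and $\mathsf{exc}_Q(C^i)=o(\min\{\delta_i^2,1\})$. By Fact A.3, we may assume that $C^i$ converges to a minimizer $C^*$ with distinct centers. Since $\mathbb E_Qx_\perp=0$, every configuration satisfies
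$$\Big|\sum_jp_j(c_j)_\perp\Big|=\Big|\sum_j(g_j)_\perp\Big|\le\sqrt{k\cdot\mathsf{exc}_Q(C)}.\tag{3.1}$$

*Case 1: $C^*_\perp\ne0$.* By (3.1), the vectors $(c_j^*)_\perp$ are not all equal. For each $z$, the function $\ell_{C^*}(z,\cdot)$ is then piecewise affine but not affine, so it is not a polynomial. Hence $\rho_t(C^*)>0=\mathsf{exc}_Q(C^*)$.

*Case 2: $C^*_\perp=0$.* Then $\delta_i\to0$, and along a subsequence $C^i_\perp/\delta_i\to U$ with $\|U\|=1$. By (3.1), the $u_j$ are not all equal. A generic segment in $V$ between two Voronoi cells of $C^*$ meets no point with three nearest centers. So there are indices $j,l$ with $u_j\ne u_l$, and a point $z^*\in V$ whose nearest centers are exactly $c_j^*$ and $c_l^*$.

Take $z$ in a small fixed ball around $z^*$, take $|y|\le1$, and let $i$ be large. Only $j$ and $l$ can attain the minimum, so
$$\ell_{C^i}(z,y)=(\text{an affine function})-(A_i(z)+v_i\cdot y)_+.$$
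Here $|v_i|=\Theta(\delta_i)$. The function $A_i$ is affine, its gradient has norm $\Theta(1)$, and $A_i(z^*)\to0$. The points $z$ of the ball with $|A_i(z)|\le|v_i|/2$ therefore have measure $\Omega(\delta_i)$.

On the unit ball, the $L_1$ distance from $(s+y_1)_+$ to the polynomials of degree at most $t$ is positive and continuous in $s\in[-\frac12,\frac12]$. So each of these points $z$ contributes $\Omega_t(\delta_i)$, and $\rho_t(C^i)=\Omega_t(\delta_i^2)$. This exceeds $\mathsf{exc}_Q(C^i)$ for large $i$. ∎

### 3.2 Two Nearby Gaussians

**Theorem 3.4.** Let $k=2$ and $Q=\frac12\mathcal N(\mu,I)+\frac12\mathcal N(-\mu,I)$, with $\Delta=2|\mu|$. Suppose $\Delta^2+\epsilon$ is below an absolute constant and $d$ is large. Then every $\epsilon$-certifier for $Q$ has tolerance $d^{-\Omega(1/(\Delta^2+\epsilon))}$ or makes $2^{\Omega(\sqrt d)}$ queries.

*Proof.* Let $\varphi$ be the standard normal density and $\beta(b)=\mathbb E|b+Z_1|$. Let $C$ have centers $\pm\beta(0)$ on the $y_1$ axis, so that $\ell_C=\beta(0)^2-2\beta(0)|y_1|$. We have $\beta'(0)=0$ and $\beta''=2\varphi$, so Appendix D gives
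$$\mathsf{exc}_Q(C)=\beta(\Delta/2)^2-\beta(0)^2\le\Delta^2.$$
By Lemma 3.2 with $t=\Theta(1/(\Delta^2+\epsilon))$, it remains to show that $|Z_1|$ has $L_1$ distance $\Omega(1/t)$ from the polynomials of degree at most $t$. This is known [DKPZ21], and we include a short proof.

A best approximant $p$ has $\|p\|_1\le2$, so $\|p\|_2\le2\cdot3^t$ by hypercontractivity. Put $s^2=20t$. The projection of $\cos(sZ_1)$ on degree at most $t$ has squared norm at most $e^{-s^2}\sum_{i\le t}s^{2i}/i!\le e^{-16t}$. Integration by parts gives $\mathbb E[|Z_1|\cos(sZ_1)]=-2\varphi(0)/s^2+O(s^{-3})$. Hence $|\mathbb E[(|Z_1|-p)\cos(sZ_1)]|=\Omega(1/t)$ for large $t$. ∎

## A Preliminaries

Fix a constant $s$. Call $f:\mathbb R^d\to[0,\infty)$ *tame* if $f(x)\le(1+|x|)^s$ and each set $\{f>u\}$ is a Boolean combination of at most $s$ polynomial inequalities of degree at most $s$. For signed functions, we apply the next lemma to the positive and negative parts.

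**Lemma A.1 (Uniform convergence).** Let $S$ consist of $n\ge d$ samples from a $B$-spherical mixture $Q$. There are $R=O(\sqrt d\log n)$ and $\tau_0=(d\log n)^{O(1)}/n$, with $\tau_0\ge1/n$, such that the following holds with probability at least $1-1/n$. All points of $S$ have norm at most $R$, and for all tame $f$ and all $\alpha\in(0,1]$,
$$|\mathbb E_Sf-\mathbb E_Qf|\le\alpha\,\mathbb E_Qf+\tau_0/\alpha.$$

*Proof.* By Gaussian tail bounds, choose $R$ so that $\mathbb E_Q[(1+|x|)^s\mathbf 1\{|x|>R\}]\le1/(2n^2)$. The sets $E=\{f>u\}$ form a class of VC dimension $d^{O(1)}$. The relative VC inequalities [BBL05, Theorem 5.1] state that, with probability at least $1-1/(2n)$, all these sets satisfy
$$|S(E)-Q(E)|\le\sqrt{v\max\{S(E),Q(E)\}},\qquad v=d^{O(1)}(\log n)/n.$$
By the AM–GM inequality, this gives $|S(E)-Q(E)|\le\alpha Q(E)+2v/\alpha$. Integrate over $0\le u\le(1+R)^s$. ∎

All our probabilistic statements about $S$ follow from this one event, so they hold for data-dependent choices of $W$ and $C_0$. We take $c$ large enough that, for $n\ge d^c$, each factor $(d\log n)^{O(1)}$ arising from the lemma is at most $n^{0.01}$.

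**Lemma A.2 (Sandwiching Lipschitz functions).** For every $\eta\in(0,1)$ there are an even $t\ge4$ and $H\ge1$ with the following property. For each 1-Lipschitz $f:\mathbb R^k\to\mathbb R$ with $f(0)=0$, there is a polynomial $p$ of degree at most $t$ such that
$$|f(z)-p(z)|\le q(z):=\eta+\eta|z|^t/\mathbb E|Z_k|^t\qquad\text{for all }z.$$
The coefficient vectors of $p$ and $q$ have $\ell_1$ norm at most $H$.

*Proof.* Following [DKN10], take a smooth, real, even function $b$ supported in the unit ball, with $\|b\|_2=1$. Let $\hat b$ be its unitary Fourier transform. Then $\hat b^2$ is a rapidly decaying probability density. By the Leibniz rule, Cauchy–Schwarz and Plancherel, each of its derivatives of order $i$ along unit vectors has $L_1$ norm at most $2^i$.

Rescale it to a density $\chi$ with $\int|z|\chi(z)\,dz\le\eta$. The derivative bound becomes $\Gamma^i$, where $\Gamma=O_k(1/\eta)$. Then $|f-f*\chi|\le\eta$. Placing one derivative on $f$ shows that the derivatives of $f*\chi$ of order $i\ge1$ are at most $\Gamma^{i-1}$.

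Let $p$ be the Taylor polynomial of $f*\chi$ of degree $t-1$ at $0$. Its coefficients are bounded independently of $f$, and the remainder is at most $\Gamma^{t-1}|z|^t/t!$. Finally, $\mathbb E|Z_k|^t\le(k+t)^{t/2}$, so $\Gamma^{t-1}\mathbb E|Z_k|^t/t!\le\eta$ for large $t$. ∎

**Fact A.3.** Let $Q$ be a Gaussian mixture in fixed dimension. Every sequence of configurations with $\mathsf{exc}_Q\to0$ has a subsequence that converges to a minimizer with $k$ distinct centers.

*Proof.* Pass to a subsequence in which each center converges or escapes to infinity. By Fatou's lemma, the finite limits have cost at most $\mathsf{opt}(Q)$. Since $Q$ has a positive density, adding a new center always lowers the cost. So there are $k$ distinct finite limits. ∎

## B Rotation Tester

We prove Theorem 2.2. Given $\eta$, take $t$ and $H$ from Lemma A.2 and put $\zeta=\eta/H$. The value of $\eta$ is chosen in Section B.2.

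### B.1 Completeness

**Test 2.** The fourth moments of $Q$ along unit vectors are $O(B^4)$, so $\mathbb E_QL^4$ is bounded in terms of $k$ and $B$. Lemma A.1 with $\alpha=1$ gives $\mathbb E_SL^4\le M_1$ for a suitable $M_1\ge1$. It also gives $\nu_S(w)\le2\nu_Q(w)+\tau_0\le M(w+\omega)$.

**Test 3.** A cell is cut out by a region $A\subseteq\mathbb R^d$ defined by $O(1)$ linear inequalities in $x_W$. Write $x=\mu_a+\xi$, and condition on $a$ and $\xi_W$. This determines whether $x\in A$, and it leaves $\xi_\perp$ rotation invariant in $W^\perp$.

Since $D\ge d/2$, both types of noise satisfy $\mathbb E[|\xi_\perp|^q\mid a,\xi_W]\le(\sqrt2B)^q\,\mathbb E|Z_D|^q$ for $q\ge2$. As $|x_\perp-\xi_\perp|\le n^{-1/5}$, Minkowski's inequality gives
$$\mathbb E_Q[|y|^q\mid A]\le(3/4)^q\,\mathbb E|Z_D|^q\qquad(q=4,t).\tag{B.1}$$

Let $\pi(x_\perp)$ be an entry of $y^{\otimes i}-\mathbb E_O(Oy)^{\otimes i}$, where $i\le t$. It is a polynomial, and $\pi(\xi_\perp)$ has conditional mean zero. Moreover, $|\pi(x_\perp)-\pi(\xi_\perp)|=O(n^{-1/5})(1+|\xi_\perp|)^t$. Therefore
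$$|\mathbb E_Q[\pi\mid A]|=O(d^tn^{-1/5}),\qquad\mathbb E_Q[|\pi|\mid A]=O(d^t).\tag{B.2}$$

Apply Lemma A.1 to $\mathbf 1_A$, $\pi\mathbf 1_A$ and $|y|^q\mathbf 1_A$, with $\alpha=d^{-c'}$ for a large constant $c'$. Suppose $S(A)\ge\tau_0/\alpha^2$. Then $S(A)=(1\pm O(\alpha))Q(A)$, and the conditional averages in (B.1) and (B.2) change by $O(\alpha d^t)$ when we pass from $Q$ to $S$. Each tensor has at most $d^t$ entries, so (2.4) holds once $c'$ and $c$ are large.

Thus each cell that is not good has mass below $\tau_0/\alpha^2$. There are at most $k\cdot O(R)^{B+k}\cdot O(\log n)^k$ nonempty cells. The left side of test 3 is therefore at most $(d\log n)^{O(1)}/n$, with an exponent that does not depend on $c_1$. The test passes for large $c_1$ and $c$. ∎

### B.2 Soundness

**Good cells hide the choice of directions.** Let $A$ be a good cell, and let $\Pi:W^\perp\to\mathbb R^k$ have orthonormal rows. A monomial of degree $i$ in $\Pi y$ is the inner product of $y^{\otimes i}$ with a unit tensor. By (2.4), the averages over $A$ of $p(\Pi y)$ and $q(\Pi y)$ are therefore within $\zeta H=\eta$ of their rotation averages. Also,
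$$\mathbb E_A\mathbb E_O|\Pi Oy|^t=\frac{\mathbb E_A|y|^t}{\mathbb E|Z_D|^t}\,\mathbb E|Z_k|^t\le\mathbb E|Z_k|^t,$$
so $\mathbb E_Aq(\Pi y)\le3\eta$.

It follows that $\mathbb E_Af(\Pi y)$ is within $4\eta$ of $\mathbb E_A\mathbb E_Op(\Pi Oy)$, which does not depend on $\Pi$. Hence, for every 1-Lipschitz $f$ and all such $\Pi,\Pi'$,
$$|\mathbb E_Af(\Pi y)-\mathbb E_Af(\Pi'y)|\le8\eta.\tag{B.3}$$

The same comparison at degree four gives $\mathbb E_A(v\cdot y)^4\le3+\zeta\le4$ for $|v|\le1$. Hence $\mathbb E_A|\Pi y|^4\le4k^2$ and $\mathbb E_A(v\cdot x)^4\le8\,\mathbb E_AL^4+512B^4$. Summing over the cells and using tests 2 and 3 proves that $\mathbb E_S(v\cdot x)^4\le M'$.

**The gain on one good cell.** From here on, $O(\cdot)$ depends only on $k,B,K$, and not on $\eta$. Let $C=C_0+U\in\mathcal C$ with $\|U\|\le\omega$. Then $OC=C_0+OU$, and the numbers $b_l$ are the same for $U$ and $OU$. Choose $\Pi$ whose row space contains every $(u_l)_\perp$.

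Fix any $x^\circ\in A$, and write $L^\circ=L(x^\circ)$ and $\gamma^\circ=\gamma(x^\circ)$. Put $a(x)=\max_l|a_l(x)|$. Since $a(x)\le4\omega(|x_W|+2B|\Pi y|+K)$,
$$\mathbb E_Aa^4=O\big((\omega L^\circ)^4\big).\tag{B.4}$$
We bound $E_A:=|\mathbb E_A[G_U-G_{OU}]|$ in two ways.

For the first bound, start from $G_U(x)=\max_l(a_l(x)-\gamma_l(x))_+$ and make two replacements.

1. Replace each $\gamma_l(x)$ by $\gamma_l(x^\circ)$. In the interval $[0,\eta\omega)$, this changes the term by at most $\eta\omega$. In any other interval, the term changes only if $a_l(x)$ exceeds the smaller of the two margins, and then it changes by at most $\eta a(x)$.
2. Replace $x_W$ by $x^\circ_W$ inside $a_l(x)$. This changes the term by at most $4\eta\omega$.

The result is $f(\Pi y)$, where
$$f(z)=\max_l\Big(4B\,\Pi(u_l-u_j)_\perp\cdot z+2(u_l-u_j)\cdot x_W^\circ+b_l-\gamma_l(x^\circ)\Big)_+$$
is $8B\omega$-Lipschitz. The same replacements turn $G_{OU}(x)$ into $f(\Pi O^{-1}y)$, with the same $f$. By (B.3) and (B.4), $E_A=O(\eta\omega L^\circ)$.

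For the second bound, suppose $\gamma^\circ\ge\eta\omega$. Then $\gamma\ge\gamma^\circ/2$ on $A$. We have $0\le G_U\le(a-\gamma)_+\le a^4/\gamma^3$, and likewise for $OU$. So (B.4) gives $E_A=O((\omega L^\circ)^4/(\gamma^\circ)^3)$. If $\gamma^\circ<\eta\omega$, this estimate follows from the first bound. In all cases,
$$E_A=O\big(L^\circ\phi(\gamma^\circ/L^\circ)\big),\qquad\text{where }\phi(w)=\min\{\eta\omega,\ \omega^4/w^3\}.$$

**Summing over cells.** Average the last bound over $x^\circ\in A$, and sum over the good cells with weights $|A|/n$. The total is $O(\mathbb E_S[L\,\phi(\gamma/L)])$. By test 2,
$$\mathbb E_S[L\,\phi(\gamma/L)]=\int_0^\infty\nu_S(w)(-\phi'(w))\,dw\le M\eta\omega^2+M\int_0^\infty\phi(w)\,dw=M\big(\eta+\tfrac32\eta^{2/3}\big)\omega^2.$$

At every point, $|G_U-G_{OU}|\le8\omega|x|$. By test 3, the remaining points therefore contribute at most $8\eta\omega^2$. By test 1, $2|\langle g,U-OU\rangle|\le4\eta\omega^2$. Identity (2.1) now gives
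$$|F_S(C)-F_S(OC)|=O(M\eta^{2/3})\,\omega^2.$$
We choose $\eta$ to make this at most $\lambda\omega^2$. ∎

## C Certifying $k$-Means

We prove Theorems 2.1 and 2.3. The nets in Algorithm 2 have size $n^{O(1)}$, because their dimension is constant. A Lloyd step lowers the cost by at least $\sum_{i:p_i>0}|g_i|^2/p_i\ge\|g\|^2$. The initial cost is at most $4n^2$, so step 2 takes at most $4n^4$ iterations. The running time is therefore $\mathrm{poly}(n,d)$.

### C.1 Soundness

Suppose Algorithm 2 accepts.

**Bounded competitors.** Let $C'\in\mathcal C$. Its components orthogonal to $W$ span at most $k$ dimensions. So there are $O\in\mathcal O(W)$ and $C\in\mathcal G$ with $\|C'-OC\|\le n^{-5}$. The function $F_S$ is $4n$-Lipschitz on $\mathcal C$, so $F_S(C')\ge F_S(OC)-\tau^2/4$.

By step 4(b) and Theorem 2.2, $F_S(OC)\ge F_S(C)-\lambda\Lambda^2e(C)=F_S(C)-e(C)/2$. Hence
$$F_S(C')\ge F_S(\widehat C)+\tfrac12e(C)-\tfrac54\tau^2.\tag{C.1}$$
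By step 4(a), the right side is at least $F_S(\widehat C)-\tau^2$.

**Competitors with distant centers.** Let $C'\notin\mathcal C$. Form $C''$ by replacing each center $sv$ with $|v|=1$ and $s>K$ by $Kv$. Writing $z=v\cdot x$,
$$|x-Kv|^2-|x-sv|^2=(s-K)(2z-s-K)\le(z-K)_+^2\le\frac{z^4}{16K^2}.$$
So $F_S(C'')\le F_S(C')+kM'/(16K^2)\le F_S(C')+\kappa/32$.

The net point $C$ associated with $C''$ has a center of norm at least $K-1$, so $e(C)\ge\kappa/4$. Since $\tau^2\le\kappa/16$, applying (C.1) to $C''$ gives $F_S(C')\ge F_S(\widehat C)+\kappa/64$.

The two cases prove that $F_S(\widehat C)\le\mathsf{opt}(S)+\epsilon$.

**Labels.** Let $C'$ be optimal for $S$. Then $C'\in\mathcal C$, and (C.1) gives $e(C)\le3\tau^2$. Since $O$ fixes $\widehat C$, we get $\mathrm{dist}(C',\widehat C)\le r^*$. Order $C'$ accordingly. For $x\notin T$, (2.2) gives $a_l(x)<\gamma_l(x)$ for all $l\ne j(x)$. So $x$ has the same unique nearest index under $C'$ and $\widehat C$. ∎

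### C.2 Completeness

A $\kappa$-nondegenerate mixture is $\kappa$-stable. Indeed, the identity component of $\mathcal O(V)$ permutes the finitely many minimizers, so it fixes each of them. Hence $C^*$ lies in $V$, and $\mathrm{dist}(C,C^*)\ge\|C-C_V\|$.

**Lemma C.1 (Nearly optimal configurations).** There are constants $K_0,M_0$, depending only on $k,B,\kappa$, such that the following holds for every $\kappa$-stable $B$-spherical mixture $Q$. Let $C_0$ lie in a subspace $W$ of dimension $r\le B+k$.

1. If $\mathsf{exc}_Q(C_0)\le\kappa/2$, then the centers have norm at most $K_0$ and pairwise distance at least $1/K_0$.
2. If in addition $\mathbb E_QG_U\le(\|U\|+\rho)^2$ for all $\|U\|\le\kappa/2$, where $\rho\ge0$, then $\nu_Q(w)\le M_0(w+\rho)$ for all $w\ge0$.
3. For every $C_0$ and $w\ge0$, we have $\nu_Q(w)\le M_0\big(w+\sqrt{\mathsf{exc}_Q(C_0)}\big)$.

*Proof.* (1) Let $v_j$ be a unit vector along $c_j$. We have
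$$\min_j(|c_j|^2-2c_j\cdot x)\ge\tfrac12\min_j|c_j|^2-2\sum_j(v_j\cdot x)^2.$$
The left side has mean at most $\kappa/2$, because $\mathsf{opt}(Q)\le\mathbb E|x|^2$. So some center has norm $O(1)$.

Let $|c_j|=O(1)$, and write $c_l=c_j+sv$ with $|v|=1$ and $s\ge0$. Put $z=v\cdot(x-c_j)$. Deleting $c_l$ raises the cost by at most
$$\mathbb E(2sz-s^2)_+\le\mathbb E\min\{2s|z|,4z^4/s^2\}=O(\min\{s,s^{-2}\}).$$
Now add a center at a unit vector orthogonal to $V$. This does not raise the cost, and by stability the result has excess at least $\kappa$. So the deletion raised the cost by at least $\kappa/2$, which forces $s=\Theta(1)$. Apply this first with the center of bounded norm, and then to all pairs.

(2) For $l\ne j(x)$ we have $|x_W-c_l|\ge|c_l-c_{j(x)}|/2\ge1/(2K_0)$. Therefore $L(x)=O(|x_W-c_l|)$. Fix an orthonormal basis of $W$. One of the $2r$ signed basis vectors $v$ satisfies $v\cdot(x-c_l)\ge bL(x)$, for a constant $0<b\le\kappa/2$.

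Let $0<w\le b^2/2$ and $\delta=2w/b$. Let $U(l,v)$ move only $c_l$, by $\delta v$. If $\gamma(x)\le wL(x)$, then for some pair $(l,v)$,
$$G_{U(l,v)}(x)\ge2\delta bL-\delta^2-wL\ge wL.$$
Summing over the pairs gives $w\,\nu_Q(w)\le2rk(2w/b+\rho)^2$. Hence $\nu_Q(w)=O(w)$ if also $w\ge\rho$. For $w>b^2/2$, we have $\nu_Q(w)\le\mathbb E_QL=O(w)$. The remaining values of $w$ follow by monotonicity.

(3) If $\mathsf{exc}_Q(C_0)\le\kappa/2$, combine part 2 with (2.3). Otherwise use $\nu_Q\le\mathbb E_QL=O(1)$. ∎

For the rest of the proof, assume the event of Lemma A.1 and put $\theta=n^{-1/5}$. The initial checks of Algorithm 2 pass. Taking $\alpha=n^{-1/2}$ in the lemma shows that $|F_S-F_Q|\le\theta$ on all configurations with centers of norm at most $\max\{K,R\}$. These include all the Lloyd iterates.

**The subspace.** We have $\mathbb E_Q[xx^\top]=\sum_aw_a\mu_a\mu_a^\top+s^2I$ for some $s$, and the sum has rank at most $B$. By Lemma A.1, the empirical matrix is within $n^{-0.45}$ of this in operator norm. Weyl's inequality gives $w_a(v\cdot\mu_a)^2\le2n^{-0.45}$ for every unit $v\perp W_0$. So each mean is within $\theta$ of $W_0$.

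Projecting the means on $W_0$ makes $Q$ invariant under $\mathcal O(W_0)$. For $C\in\mathcal C$, the function $\min_j(|c_j|^2-2c_j\cdot x)$ is $2K$-Lipschitz in $x$. Hence
$$|F_Q(C)-F_Q(OC)|\le4K\theta\qquad\text{for }C\in\mathcal C,\ O\in\mathcal O(W_0).\tag{C.2}$$

**The candidate.** By Lemma C.1, $F_Q$ has a minimizer in $\mathcal C$. Rotating it into $W_1$ and using (C.2), we see that step 1 finds a configuration of excess $O(\theta)$. Lloyd steps do not increase $F_S$, so $\mathsf{exc}_Q(\widehat C)=O(\theta)$. In particular $\widehat C\in\mathcal C$, and
$$e(C)\ge\mathsf{exc}_Q(C)+\tau^2-O(\theta)\qquad\text{for all }C\in\mathcal G.\tag{C.3}$$
If $C$ has a center of norm at least $K-1>K_0$, then $\mathsf{exc}_Q(C)>\kappa/2$, so $e(C)\ge\kappa/4$.

It remains to show, for each $C\in\mathcal G$, that $e(C)\ge\tau^2/2$ and that step 4(b) finds a base. The first inequality implies $\omega\ge\tau$, and in both theorems $\tau\ge(d\log n)^{c_1}/n$. So only the last two conditions of Theorem 2.2(2) need checking.

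**Stable mixtures (Theorem 2.3).** Here $\tau^2\ge n^{-1/10}$, so the $O(\theta)$ terms are at most $\tau^2/4$. By (C.3), $e(C)\ge\mathsf{exc}_Q(C)+\tau^2/2$. We use the base $C_W$, and write $\delta=\|C-C_W\|\le K\sqrt k$.

Some $O\in\mathcal O(W)$ maps $C-C_W$ into $(W+V)^\perp$. Applying stability to $OC$ and using (C.2), we get
$$\kappa\min\{\delta^2,1\}\le\mathsf{exc}_Q(C)+4K\theta\le e(C).$$
Thus $\delta\le K\sqrt{k\,e(C)/\kappa}\le\omega$. By (2.3), $\sqrt{\mathsf{exc}_Q(C_W)}\le\delta+\sqrt{e(C)}\le\omega$. Lemma C.1(3) now gives the required bound on $\nu_Q$.

For test 1, note that the Voronoi cells of $C_W$ depend only on $x_W$. Conditioning as in Section B.1 gives $\|g_Q(C_W)_\perp\|\le\theta$. By Lemma A.1, $\|g_S(C_W)_\perp\|\le2\theta\le\eta\omega$. So the tester accepts. ∎

**Nondegenerate mixtures (Theorem 2.1).** Since $\mathsf{exc}_Q(\widehat C)=O(\theta)$, we may order the centers so that $\|\widehat C-C^*\|\le\kappa/4$. We use the base $\widehat C$.

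By convexity, there is a vector $s$ such that
$$F_Q(\widehat C+U)\ge F_Q(\widehat C)+\langle s,U\rangle+\kappa\|U\|^2\qquad\text{for }\|U\|\le\kappa/2.$$
Identity (2.1) bounds the left side above by $F_Q(\widehat C)-2\langle g_Q,U\rangle+\|U\|^2$. Hence $s=-2g_Q$, and
$$\sum_ip_i|u_i|^2-\mathbb E_QG_U\ge\kappa\|U\|^2\qquad\text{for }\|U\|\le\kappa/2,\tag{C.4}$$
where the $p_i$ are taken under $Q$. In particular $\mathbb E_QG_U\le\|U\|^2$, so Lemma C.1(2) gives $\nu_Q(w)\le M_0w$. Test 1 holds for every $\omega\ge\tau$, because $\|g_S(\widehat C)\|\le1/n$.

Let $C\in\mathcal G$ and $\delta=\mathrm{dist}(C,\widehat C)$. Order $C$ so that $C=\widehat C+U$ with $\|U\|=\delta$. There are two cases.

*Case $\delta\le\kappa/2$.* The function $G_U/(4K\delta)$ is tame. Lemma A.1 with $\alpha=\kappa/4$ gives $\mathbb E_SG_U\le\mathbb E_QG_U+\frac\kappa4\delta^2+O(\tau_0\delta)$. The empirical weights $p_i$ are within $\kappa/4$ of the true ones. By (2.1) and (C.4), for large $c_1$,
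$$F_S(C)-F_S(\widehat C)\ge\tfrac\kappa2\delta^2-O(\tau_0\delta)\ge\tfrac\kappa4\delta^2-\tfrac12\tau^2.$$

*Case $\delta>\kappa/2$.* Here $\mathrm{dist}(C,C^*)\ge\delta/2$, so $\mathsf{exc}_Q(C)\ge\frac\kappa4\min\{\delta^2,1\}$. This is bounded below by a constant, so it absorbs the $O(\theta)$ term in (C.3).

In both cases $e(C)\ge\frac\kappa8\min\{\delta^2,1\}+\frac12\tau^2$. Since $\delta\le2K\sqrt k$, it follows that $\delta^2\le32kK^2e(C)/\kappa\le\omega^2$. So Algorithm 2 accepts.

**The undecided points.** The last inequality gives $r^*\le3\Lambda\tau$. Put $w=4r^*(R+K)$. For $\epsilon=\epsilon_n$,
$$|T|\le n\,\nu_S(w)\le n(2M_0w+\tau_0)\le(d\log n)^c.$$

The labels that a configuration gives to $T$ are determined by the signs of at most $k^2|T|$ linear forms in the $k(d+1)$ variables $(c_j,|c_j|^2)$. We enumerate the $(k^2|T|)^{O(kd)}$ sign patterns, combine each with the certified labels outside $T$, and keep the cheapest partition. This takes time $(d\log n)^{O(d)}\mathrm{poly}(n)$. Since $(\log n)^b\le n\,b^b$ for $b\ge1$, the time is $d^{O(d)}\mathrm{poly}(n)$. ∎

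## D Examples of Nondegenerate Mixtures

**Proposition D.1.** The following mixtures are $\kappa$-nondegenerate, with $\kappa>0$ independent of $d$.

1. For $k=2$, the mixture $\frac12\mathcal N(ae_1,I)+\frac12\mathcal N(-ae_1,I)$, for every $a>0$. Its optimal cost is $\mathbb E|x|^2-\beta(a)^2$, where $\beta(b)=\mathbb E|b+Z_1|$.
2. For any $k$, the mixture $\sum_{a=1}^kw_a\mathcal N(\mu_a,\sigma^2I)$ with distinct means, for every small enough $\sigma>0$.

*Proof.* We may work in the fixed dimension $\dim V+2k$. By Fact A.3, it suffices to show that the minimizer is unique up to order and that $F_Q$ is strongly convex near it.

**Part 1: a one-dimensional inequality.** Let $X=\pm b+Z_1$ with a uniform sign, where $b\ge0$. Let $E$ be an event of probability $p\in(0,1)$. We claim that
$$\mathbb E[X\mathbf 1_E]\le\beta(b)\sqrt{p(1-p)},\qquad\text{with equality only if }p=\tfrac12.\tag{D.1}$$
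The proof is a classical comparison with the exponential distribution [BP75].

The variable $Y=|X|$ has density proportional to $\cosh(by)e^{-y^2/2}$. Its logarithmic derivative $b\tanh(by)-y$ is concave on $y\ge0$ and vanishes at $0$. So the density is nondecreasing up to some point and log-concave afterwards. On both ranges the hazard rate is nondecreasing. Hence $Y$ has the law of $\psi(\mathcal E)$, where $\mathcal E$ is standard exponential and $\psi$ is increasing and concave with $\psi(0)=0$.

The ratio $\psi(u)/u$ is nonincreasing. Chebyshev's association inequality under the density $ue^{-u}$ therefore gives
$$\mathbb E[\psi(\mathcal E)\mathbf 1\{\mathcal E>s\}]\le\beta(b)(1+s)e^{-s}.$$
By symmetry we may assume $2p=e^{-s}$ with $s\ge0$. The best event $E$ is an upper tail of $X$, so $\mathbb E[X\mathbf 1_E]\le\frac12\beta(b)(1+s)e^{-s}$. Now (D.1) follows from $(1+s)^2+1\le2e^s$, which is strict for $s>0$.

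**Part 1: uniqueness.** A partition $(E,E^c)$ with centers at its centroids costs
$$\mathbb E|x|^2-\frac{|\mathbb E[x\mathbf 1_E]|^2}{p(1-p)}.$$
Apply (D.1) to $X=v\cdot x$, where $v$ is a unit vector along $\mathbb E[x\mathbf 1_E]$. Here $b=a|v_1|$, and $\beta$ is strictly increasing. So the cost is at least $\mathbb E|x|^2-\beta(a)^2$. Equality forces $p=\frac12$ and $v=\pm e_1$, and it is attained by $E=\{x_1>0\}$. Thus the unique minimizer is $C^*=(\beta e_1,-\beta e_1)$, where $\beta=\beta(a)$.

**Part 1: the Hessian.** The function $F_Q$ is smooth where $c_1\ne c_2$. Indeed, it equals $\mathbb E|x-c_1|^2$ minus an average of expected positive parts of Gaussians with positive variance.

At $C^*$ the margin is $4\beta|x_1|$, and $x_1$ has density $\varphi(a)$ at $0$. Let $u_j'$ denote $u_j$ without its first coordinate. Integrating $G_U$ over $x_1$ gives
$$\mathbb E_QG_U=\frac{\varphi(a)}2\Big(\beta(u_{1,1}+u_{2,1})^2+\frac{|u_1'-u_2'|^2}\beta\Big)+o(\|U\|^2).$$
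The leading term is at most $\varphi(a)\max\{\beta,1/\beta\}\|U\|^2$. We have
$$\varphi(a)\beta\le\varphi(a)\sqrt{1+a^2}\le\varphi(0)<\tfrac12,\qquad\beta>\beta(0)=2\varphi(0)>2\varphi(a).$$
So this coefficient is below $\frac12$. Since $\sum_jp_j|u_j|^2=\frac12\|U\|^2$, identity (2.1) shows that the Hessian is positive definite.

**Part 2.** Let $C^\mu=(\mu_1,\dots,\mu_k)$, and let $s$ be one tenth of the smallest distance between two means. All limits are as $\sigma\to0$. We have $F_Q(C^\mu)=o(1)$, while $F_Q(C)=\Omega(1)$ whenever $\mathrm{dist}(C,C^\mu)\ge s/2$. So it suffices to prove strong convexity on the ball of radius $s$ around $C^\mu$.

Let $C_0$ and $C_0+U$ lie in this ball. Then $G_U$ vanishes within distance $s$ of every mean, and elsewhere the density of $Q$ is $o(1)e^{-|x|^2}$. By (2.2), $G_U(x)=O(\|U\|)(1+|x|)$. Moreover, $G_U(x)=0$ unless $x$ is within $O(\|U\|)(1+|x|)$ of a bisector of $C_0$. Hence $\mathbb E_QG_U=o(1)\|U\|^2$.

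Since $p_j\ge w_j/2$, identity (2.1) gives
$$F_Q(C_0+U)\ge F_Q(C_0)-2\langle g,U\rangle+\tfrac14\min_jw_j\cdot\|U\|^2$$
throughout the ball. This is strong convexity. ∎
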